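# Thinning the Soup: Choosing Label Subsets for Metric Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alphabet SOUP framework of Gould, Amat and Koller minimizes an energy by restricting each variable to a subset of its labels and optimizing over what remains. We ask how much must be lost when the subsets are chosen in polynomial time, even if the restricted problem is then solved exactly.

We answer this question for pairwise metric energies with nonnegative potentials. Given $k$ labels and a budget $s$, a randomized algorithm keeps at most $s$ labels per variable, and the expected restricted optimum is within a factor $O(\log(2k/s))$ of the true optimum. Discarding 99% of the labels at every variable therefore costs only a constant factor, whatever the metric. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, the bound is optimal up to a constant for all $k$ and $s$.

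## 1. Introduction

Large label spaces are a major obstacle to inference in Markov random fields. A common remedy is to keep a short list of candidates for each variable. Gould et al. [9] formalized this as a $\gamma$-expansion move. When their inner loop is exact, their theorem gives a factor $2\lambda$ for metric energies, where $\lambda$ is the ratio of the largest to the smallest nonzero distance. This is also the guarantee of $\alpha$-expansion [1], and it does not improve as the lists grow. They suggested choosing the lists dynamically, a strategy they called *subset pursuit*.

What, then, is a longer list worth? With one label per variable, choosing the lists is the metric labeling problem, for which a factor $O(\log k)$ is achievable [15, 5]. With all $k$ labels nothing is lost. In between, the lists might contain an assignment much better than any that we can find efficiently. They would have to be built without seeing that assignment.

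We make three contributions. First, we construct random maps that compress every distribution on a metric space to $s$ points, while stretching transport plans by only $O(\log(2k/s))$. Second, we use these maps to find a single move with the same guarantee. Third, we prove a matching lower bound under the Unique Games Conjecture (UGC) and $\mathrm{NP}\ne\mathrm{RP}$. The lower bound also covers adaptive subset pursuit from a worst-case starting assignment.

As in [9], the guarantee presumes an exact inner loop. It is the choice of subsets that takes polynomial time.

## 2. Background and Related Work

Let $d$ be a metric on a set $\mathcal L$ of $k$ labels. A *metric energy* on $n$ variables is
$$E(\boldsymbol x)=\sum_i\theta_i(x_i)+\sum_{ij}w_{ij}\,d(x_i,x_j),$$
with nonnegative rational data. Its minimum $E^\star$ is attained at $\boldsymbol x^\star$. Logarithms are binary, and $\lesssim$ hides an absolute constant.

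The linear programming (LP) relaxation has a distribution $\mu_i$ for each variable and a coupling $\pi_{ij}$ of $\mu_i,\mu_j$ for each edge. We identify assignments with integral points of this polytope, extend $E$ linearly, and call the optimum $E_{\rm LP}$. For a metric $\rho$, write $\langle\pi,\rho\rangle=\sum_{a,b}\pi(a,b)\rho(a,b)$. Let $W_\rho(\mu,\nu)$ be its minimum over couplings of $\mu$ and $\nu$.

The rounding of Kleinberg and Tardos [15] and the tree embedding of [5] give the following result. See [3, 19] for this formulation.

**Fact 2.1.** *For a metric $\rho$ on $q$ points, there are jointly distributed random points $r(\mu)$, one for each distribution $\mu$, such that $r(\mu)$ has law $\mu$ and*
$$\mathbb E\,\rho(r(\mu),r(\nu))\lesssim\log(2q)\,W_\rho(\mu,\nu).$$
*For an ultrametric the logarithm can be omitted. Any finite list of these points can be sampled in expected polynomial time.*

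Move-making algorithms also attain the factor $O(\log k)$ [17, 16]. To our knowledge, no better general bound in terms of $k$ was known for larger lists. Persistency methods [25] remove labels without loss, but need not remove any. Indyk et al. [11] bound the loss from pruning in the special case where the unary terms are distances to query points.

On the negative side, the LP has integrality gap $\Omega(\log k)$ [12], and Manokaran et al. [20] convert such gaps into hardness under the UGC [13]. These results concern finding an assignment, which is the case $s=1$. The hardness of finding partial information about a solution was studied in [6]. A proof of the UGC has been announced [23], but we keep it as an explicit hypothesis.

Our proofs borrow several ideas. Random partitions at the scale of the distance to a subset come from [2, 18], and separating isolated net points from the others comes from [10]. Solving a game by regret minimization follows [7]. The reduction follows the pattern of [20] and uses Friedgut's theorem as in [14].

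## 3. Choosing the Subsets

A move $\gamma$ specifies a set $A_i\subseteq\mathcal L$ for each variable. From a current assignment $\boldsymbol x$, it can *reach* any $\boldsymbol y$ with $y_i\in A_i\cup\{x_i\}$. Its *width* is $\max_i|A_i|$. Define
$$E^\gamma=\min\{E(\boldsymbol y):y_i\in A_i\text{ for all }i\}.$$
Solving the move exactly gives energy at most $E^\gamma$ from every starting point.

### 3.1. Compression Maps

We obtain each list as the image of a map $\phi_i:\mathcal L\to\mathcal L$. The unknown assignment $(\phi_i(x_i^\star))_i$ will then witness the quality of the lists.

**Lemma 3.1.** *For every metric on $k$ labels and $1\le s\le k$, there are jointly distributed random maps $\phi_\mu:\mathcal L\to\mathcal L$, one for each strictly positive distribution $\mu$, such that:*

*(a) $|\phi_\mu(\mathcal L)|\le s$ always;*

*(b) $\mathbb E\,\mu(\phi_\mu^{-1}(b))\lesssim\mu(b)$ for every label $b$;*

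*(c) for every coupling $\pi$ of $\mu$ and $\nu$,*
$$\mathbb E\sum_{a,b}\pi(a,b)\,d(\phi_\mu(a),\phi_\nu(b))\lesssim\log(2k/s)\,\langle\pi,d\rangle.$$

*Any finite list of these maps can be sampled in expected polynomial time.*

The construction groups nearby labels and replaces each group by one sample. This alone leaves too many labels when the metric has many scales, as for the points $1,2,4,8,\dots$ on a line. We show that the surplus groups form chains of nested shells. Along each chain we keep a few shells and reroute the labels of the others.

### 3.2. Using Compression Maps

Compressing an optimal LP solution is not enough, since that solution may be unrelated to $\boldsymbol x^\star$. We instead play a game in which an opponent proposes LP points that our earlier lists serve badly.

First round an LP optimum by Fact 2.1, repeating until the result $\boldsymbol x^0$ satisfies
$$\Lambda:=E(\boldsymbol x^0)\le C_1\log(2k)E_{\rm LP}.$$
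Here and below, $C_1$ and $C_2$ are large absolute constants. If $s=1$ or $\Lambda=0$, return $A_i=\{x^0_i\}$.

Otherwise, let $P$ be the face of the LP polytope on which all coordinates of cost greater than $\Lambda$ vanish. Delete those coordinates, and let $p$ be the number that remain. For maps $\phi=(\phi_i)$, let $E_\phi$ be the linear function with unary and pairwise coefficients
$$\min\{\Lambda,\theta_i(\phi_i(a))\},\qquad\min\{\Lambda,w_{ij}d(\phi_i(a),\phi_j(b))\}.$$
Set $\Phi=\lceil C_2\log(2k/s)\rceil$ and $T=\lceil2p\Lambda/E_{\rm LP}\rceil^2$. Let $\bar{\boldsymbol q}$ be the average of the $k$ constant assignments. Choose $\eta\in(0,\frac12]$ with $\eta E(\bar{\boldsymbol q})\le E_{\rm LP}$. For $t=1,\dots,T$:

1. Let $\boldsymbol q_t$ maximize $\sum_{\tau<t}g_\tau(\boldsymbol q)-\sqrt T\,\|\boldsymbol q\|_2^2$ over $P$.
2. Apply Lemma 3.1, with budget $s-1$, to the marginals of $(1-\eta)\boldsymbol q_t+\eta\bar{\boldsymbol q}$. Repeat until the resulting maps $\phi^t$ satisfy $E_{\phi^t}(\boldsymbol q_t)\le\Phi E(\boldsymbol q_t)$.
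3. Set $g_t=(E_{\phi^t}-\Phi E)/(\Phi\Lambda)$.

Finally, choose $t$ uniformly at random and return $A_i=\phi_i^t(\mathcal L)\cup\{x_i^0\}$.

### 3.3. Theoretical Guarantees

**Theorem 3.2.** *For every metric energy and $1\le s\le k$, the algorithm runs in expected polynomial time and returns a move $\gamma$ of width at most $s$ with*
$$\mathbb E\,E^\gamma\lesssim\log(2k/s)\,E^\star.$$

**Theorem 3.3.** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c>0$ such that, for any fixed $k\ge128s$, no randomized polynomial-time algorithm solves the following task with probability at least $1/2$. Given a metric energy and an assignment with $E(\boldsymbol x)>c\log(k/s)E^\star$, output a list of moves of width at most $s$, one of which reaches some $\boldsymbol y\ne\boldsymbol x$ with $E(\boldsymbol y)\le E(\boldsymbol x)$.*

The proofs are in the appendix. By Markov's inequality, Theorem 3.3 shows that Theorem 3.2 is optimal up to a constant under these assumptions. For $k<128s$ the upper bound is already constant.

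Theorem 3.3 also applies to adaptive descent with a free inner loop. Until a successful move is proposed, the inner loop returns $\boldsymbol x$, so its answers can be simulated.

## 4. Consequences

**Bounded Treewidth.** Given a tree decomposition of width $w$, the junction tree algorithm solves our move in time $s^{w+1}$ times a polynomial. For $2\le r\le k$, this gives an expected $O(\log r)$-approximation in expected time $(k/r)^{w+1}$ times a polynomial.

**Static Subsets.** The lists must depend on the energy. Suppose $s\le k-2$, and fix fewer than $((k-1)/s)^n$ moves of width at most $s$. For any label $*$, some $\boldsymbol z\in(\mathcal L\setminus\{*\})^n$ lies in none of the product sets $\prod_iA_i$.

Take a path with unit weights and a number $\Gamma>n$. Put $*$ at distance $\Gamma^2$ from the other labels, which are at mutual distance 1. Let $\theta_i$ be $0$ at $z_i$, $\Gamma$ at $*$, and $\Gamma^2$ elsewhere. The constant assignment $*$ is then a local optimum with energy at least $\Gamma E^\star$, and $\Gamma$ is arbitrary.

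**Non-metric Potentials.** The triangle inequality is also needed. In Appendix A.4, take the base graph to be $K_4$. Give cost 1 to edges of the lift and cost $g$ to all other pairs of distinct lift vertices. The proof then works for every constant $g\ge3$ and all $k\ge32s$. Under the same assumptions, no guarantee depending only on $k$ and $s$ is possible in this range.

## 5. Discussion

For metric energies, the worst-case value of a list is governed by the fraction of labels that it retains. Our algorithm is a form of subset pursuit that achieves this value without calling the inner loop during the pursuit. We have not optimized the constants or tested the method experimentally.

Theorem 3.3 concerns descent from a given assignment. It does not cover algorithms that restart from worse assignments in order to learn from the exact solver. Whether such restarts can beat $\log(k/s)$ remains open.

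## A. Appendix

### A.1. Groups and Islands

Fix an integer $2\le K\le k$. Select each label independently with probability $K^{-1/2}$. Then add every label for which none of its $K$ nearest labels, counting itself, was selected. The resulting set $Z$ has expected size at most $2k/\sqrt K$. Repeat until $m:=|Z|\le4k/\sqrt K$. Write $t(a)=d(a,Z)$. Fewer than $K$ labels lie at distance less than $t(a)$ from $a$.

Draw $\beta$ uniformly from $[1,2)$ and put $R_i=\beta2^i$ for $i\in\mathbb Z$. Independently, order the labels at random. Let $p_i(a)$ be the first label within distance $R_i$ of $a$. Define $\Delta(a,b)$ as the sum of $R_i$ over those $i$ for which either

- $\min(t(a),t(b))\le R_i<\max(t(a),t(b))$, or
- $R_i<\min(t(a),t(b))$ and $p_i(a)\ne p_i(b)$.

We claim that
$$\mathbb E\,\Delta(a,b)\lesssim\log K\cdot d(a,b).\tag{1}$$
The expected sum of the radii lying in an interval is at most twice its length. This handles the first kind of index, since $|t(a)-t(b)|\le d(a,b)$.

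For the second kind we argue as in [5]. The first label $z$ in the union of the two balls lies in exactly one of them, so $R_i$ lies between $d(z,a)$ and $d(z,b)$. Suppose $z$ is the $j$-th closest label to $\{a,b\}$. Then $j\le2K$, and $z$ comes first among the $j$ closest labels. The latter event has probability $1/j$, independently of $\beta$. Summing $2d(a,b)/j$ proves (1).

**Groups.** The *level* of $a$ is the least $i$ with $t(a)\le R_i$, and is $-\infty$ on $Z$. Partition the labels of level $i$ into *cells* according to $p_{i-1}$. Each cell has diameter at most $R_i$.

A farthest-first traversal of $Z$ gives nested sets $N_i\supseteq N_{i+1}$. Points of $N_i$ are more than $R_i$ apart, and every point of $Z$ is within $R_i$ of $N_i$. Thus every label of level at most $i$ is within $2R_i$ of $N_i$.

Assign each cell of level $i$ to a point $z\in N_i$ within $2R_i$ of one of its labels. Let $G(z,i)$ be the union of the cells assigned to $z$. Its diameter is at most $6R_i$. The *groups* are the nonempty sets $G(z,i)$ and the singletons of $Z$. They partition $\mathcal L$.

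**Islands.** Call $(z,i)$ *isolated* if $z\in N_i$ is more than $10R_i$ from the rest of $N_i$. If also $G(z,i)\ne\emptyset$, define the *island* with center $z$ and level $i$ by
$$B=\{a:\ a\text{ has level at most }i,\ d(a,z)\le2R_i\}.$$
Any other label of level at most $i$ is more than $8R_i$ from $z$, and hence more than $6R_i$ from $B$.

It follows that the groups and islands form a laminar family $\mathcal F$, and that distinct nested islands have distinct levels. It also follows that $G(z,i)$ is exactly the set of labels of level $i$ in $B$. We call this group the *shell* of $B$, and call all groups that are not shells *ordinary*. For $F\in\mathcal F$ of level $i$, write $R_F=R_i$, with $R_F=0$ for singletons of $Z$.

There are at most $11m$ ordinary groups. Indeed, if $z\in N_{i+5}$ and $(z,i)$ is not isolated, then $z$ has a neighbor in $N_i\setminus N_{i+5}$ within $10R_i$. Different points $z$ have different such neighbors. So at most $2(|N_i|-|N_{i+5}|)$ pairs $(z,i)$ are not isolated, and these numbers sum to at most $10m$.

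Under inclusion, the islands and ordinary groups form a forest. Its leaves are the ordinary groups, since each island contains its center. The children of an island partition its labels outside the shell. Fewer than $11m$ islands have two or more children.

**Two auxiliary metrics.** Define
$$D(a,b)=d(a,b)+\sum_{F\in\mathcal F\text{ separating }a,b}R_F.$$
The sum is at most six times its largest term. In particular, each $F$ has $D$-diameter $O(R_F)$.

Suppose $F$ has level $i$ and contains $a$ but not $b$. If $b$ has level above $i$, then $R_i\le\Delta(a,b)$. Otherwise, if $F$ is an island, then $R_i\le d(a,b)$. If $F$ is a group, then index $i-1$ contributes to $\Delta(a,b)$. Hence
$$D\lesssim d+\Delta.\tag{2}$$

On a group $G$ of level $i$, define for $a\ne b$
$$\rho_G(a,b)=12\max\{R_j:j<i,\ p_j(a)\ne p_j(b)\}.$$
This is an ultrametric, and $\rho_G\le\min(12\Delta,6R_G)$. It dominates $d$. If the maximizing index is $j=i-1$, this follows from the diameter of $G$. Otherwise $p_{j+1}(a)=p_{j+1}(b)$, so $d(a,b)\le4R_j$.

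### A.2. Proof of Lemma 3.1

Take $K=\lceil(Ck/s)^4\rceil$ for a large constant $C$. If $K>k$, the constant maps $\phi_\mu\equiv r(\mu)$ from Fact 2.1 suffice. Otherwise, condition on the construction of Appendix A.1.

**Chains.** The *class* of an island $B$ is $c=\lfloor\log|B|\rfloor\ge1$. An island cannot contain two disjoint islands of its own class. The islands of class $c$ therefore split into chains $B_1\supsetneq\dots\supsetneq B_l$ whose outermost members are disjoint. There are at most $\min(m,k/2^c)$ such chains.

For one chain, put $L=2^{\lceil c/2\rceil}$ and $B_{l+1}=\emptyset$. Let $S_j$ be the shell of $B_j$, and set
$$I_j=B_j\setminus S_j,\quad M_j=\mu(B_j),\quad h_j=\mu(S_j)/M_j,\quad H_j=h_1+\dots+h_j.$$
Draw an offset $\omega$ uniformly from $(0,1]$. Call $B_j$ *open* if $(H_{j-1},H_j]$ meets $\omega+\frac1L\mathbb Z$, and *final* if it contains $\omega$.

Let $\psi_j$ contract $B_{j+1}$ to its center and fix the rest of $I_j$. Using Fact 2.1, draw

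- a label $e_j$ from the image of the conditional distribution $\mu|I_j$ under $\psi_j$, using the metric $D$;
- for each group $G$, a label $r_G$ from $\mu|G$, using $\rho_G$.

All offsets and samplers are mutually independent. Each is shared by all distributions $\mu$.

**The map.** Compute $\phi_\mu(a)$ as follows.

1. If a final island contains $a$, output $r_S$, where $S$ is the shell of the largest such island.
2. Otherwise, if the group $G$ of $a$ is ordinary, output $r_G$.
3. Otherwise $a\in S_j$ in some chain, and we start a *walk* at $j$. If $B_j$ is open, output $r_{S_j}$. If not, consult $e_j$. Output it if $e_j\notin B_{j+1}$, and otherwise continue the walk at $j+1$.

A walk that visits $j$ ends in $B_j$. More generally, suppose $a\in F\in\mathcal F$ and no island strictly containing $F$ is final. Then the output lies in $F$, or in the island of $F$ when $F$ is a shell.

**Property (a).** No index beyond the final index of a chain is used. Each open index that is used therefore accounts for a distinct grid point in $(0,\omega]$, so there are at most $L$ of them. A label $e_j$ can be output only if $j=l$ or $B_j$ has at least two children. The image thus has size at most
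$$22m+\sum_c\min(m,k/2^c)\,(2^{\lceil c/2\rceil}+1)\lesssim\sqrt{mk}\lesssim kK^{-1/4}.$$
This is at most $s$ when $C$ is large.

**Property (b).** Draw $a\sim\mu$ and condition on all offsets. Write the probability of consulting $e_j$ as $y_{j+1}\mu(I_j)$, and put $y_1=0$. By independence, the probability of arriving at $j$ from $j-1$ is $y_jM_j$.

If $B_j$ is open, then $y_{j+1}=0$. Otherwise $y_{j+1}(1-h_j)\le y_j+h_j$, that is,
$$1+y_{j+1}\le\frac{1+y_j}{1-h_j}.$$
Along a run of indices that are not open, the $h_j$ sum to less than $1/L$. Hence $1+y_j\le(1-1/L)^{-1}$. Since $L\ge2$,
$$\Pr[\text{arrive at }j\text{ from }j-1]\le\frac{2M_j}L,\qquad\Pr[\text{consult }e_j]\le\frac{2\mu(I_j)}L.\tag{3}$$

Now average over the offsets. The island $B_j$ is final with probability at most $h_j$, and open with probability at most $Lh_j$. So $r_{S_j}$ is used with probability at most $h_jM_j+\mu(S_j)+2h_jM_j$. For every group, therefore,
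$$\Pr[r_G\text{ is used}]\le4\mu(G).\tag{4}$$

Whether a sampler is used or consulted is independent of its value. A label $b$ is thus output by its group sampler with probability at most $4\mu(b)$. In each class it belongs to at most one set $I_j\setminus B_{j+1}$, which contributes at most $2\mu(b)/L$. Summing over classes proves (b).

**Property (c).** Draw $(a,b)\sim\pi$, and use primes for quantities defined by $\nu$. Let $\partial(F)$ be the probability that $F$ separates $a$ and $b$. Put $\partial_j=\partial(B_j)+\partial(S_j)$, so that $\partial(I_j)\le\partial_j$. By the definition of $D$,
$$\sum_{F\in\mathcal F}R_F\,\partial(F)\le\langle\pi,D\rangle.\tag{5}$$

We need two estimates. First, for any pseudometric $\rho$ on a nonempty set $F$,
$$\mu(F)\,W_\rho(\mu|F,\nu|F)\le\sum_{a,b\in F}\pi(a,b)\rho(a,b)+\operatorname{diam}_\rho(F)\,\partial(F).\tag{6}$$
To see this, restrict $\pi$ to $F\times F$, divide by $\max(\mu(F),\nu(F))$, and complete the result arbitrarily to a coupling.

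Second, put $\bar M_j=\max(M_j,M_j')$ and $\delta_j=|H_j-H_j'|+|H_{j-1}-H_{j-1}'|$. We have $|h_j-h_j'|\le\partial_j/\bar M_j$, and $\bar M_j$ decreases along the chain. Thus $\bar M_j\delta_j\le2\sum_{i\le j}\partial_i$. The radii at least halve at each step, so (5) gives
$$\sum_{\text{chains}}\sum_jR_{B_j}\bar M_j\delta_j\le4\langle\pi,D\rangle.\tag{7}$$
The island $B_j$ is final for exactly one of $\mu,\nu$ with probability at most $\delta_j$. It is open for exactly one with probability at most $L\delta_j$.

We now bound the expected distance between the two outputs by cases.

*Case 1: both computations use the sampler of the same group.* By (4), independence and Fact 2.1, the contribution is at most a constant times $\sum_G\mu(G)W_{\rho_G}(\mu|G,\nu|G)$. By (5) and (6), this is $O(\langle\pi,\Delta+D\rangle)$.

*Case 2: some island containing both labels is final for $\mu$ or $\nu$.* Let $B_j$ be the largest. If it is final for both, we are in Case 1. The event that $B_j$ contains both labels and is final for exactly one distribution has probability at most $M_j\delta_j$. Both outputs lie in $B_j$, so (7) bounds the contribution by $O(\langle\pi,D\rangle)$.

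In the remaining cases, no island containing both labels is final for either distribution.

*Case 3: the labels lie in different groups.* Let $F$ be the largest member of $\mathcal F$ containing $a$ but not $b$. Then $d(a,\phi_\mu(a))\le6R_F\le6D(a,b)$, and similarly for $b$. The contribution is $O(\langle\pi,D\rangle)$.

If the labels lie in the same ordinary group, we are in Case 1. Otherwise they lie in the same shell, and their walks proceed together until at least one stops, say at $j$. If $B_j$ is open for both, we are again in Case 1.

*Case 4: $B_j$ is open for exactly one distribution.* The other walk consults $e_j$. Since (3) holds for every choice of offsets, this event has probability at most $L\delta_j\cdot2\bar M_j/L$. Both outputs lie in $B_j$, so (7) applies.

*Case 5: $B_j$ is open for neither distribution.* The outputs are at distance at most $2D(e_j,e_j')$. Indeed, if one walk continues, it ends within $2R_{B_{j+1}}$ of its sample, and $B_{j+1}$ separates the two samples. By (3), independence, Fact 2.1 and (6), index $j$ contributes at most a constant times
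$$\frac{c+1}L\Big(\sum_{a,b\in I_j}\pi(a,b)\,D(\psi_j(a),\psi_j(b))+R_{B_j}\partial_j\Big).$$
We always have $D(\psi_j(a),\psi_j(b))\lesssim D(a,b)$, and this distance vanishes when both labels lie in $B_{j+1}$. Each pair therefore contributes at most once per class. Since $\sum_c(c+1)2^{-c/2}$ converges, the total is $O(\langle\pi,D\rangle)$, using (5) for the last term.

Averaging over the construction of Appendix A.1, and using (1) and (2), proves (c).

Finally, only polynomially many levels matter. The samplers may use $2^i$ in place of $R_i$ in the values of $D$ and $\rho_G$, which changes these by at most a factor of two. The real numbers $\beta$ and $\omega$ then enter only through comparisons with rationals, and their bits can be generated as needed. □

### A.3. Proof of Theorem 3.2

By Fact 2.1 and Markov's inequality, finding $\boldsymbol x^0$ takes an expected constant number of trials. This settles the cases $s=1$ and $\Lambda=0$.

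Let $\boldsymbol q'=(1-\eta)\boldsymbol q_t+\eta\bar{\boldsymbol q}$. Its marginals are strictly positive, and $E(\boldsymbol q')\le2E(\boldsymbol q_t)$. Parts (b) and (c) of Lemma 3.1 give
$$\mathbb E\,E_\phi(\boldsymbol q_t)\le2\,\mathbb E\,E_\phi(\boldsymbol q')\lesssim\log(2k/s)\,E(\boldsymbol q_t).$$
Each trial in Step 2 therefore succeeds with probability at least $1/2$. Step 1 is a convex quadratic program with data of polynomial size, and $T=O(p^2\log^2(2k))$. The expected running time is polynomial.

Each $g_t$ has coefficients in $[-1,1]$ and satisfies $g_t(\boldsymbol q_t)\le0$. Step 1 is the follow-the-regularized-leader rule. For gradients of norm at most $G$ and a $\sigma$-strongly convex regularizer of range at most $Q$, its regret is at most $Q+TG^2/\sigma$ [24]. Here $G^2\le p$, $\sigma=2\sqrt T$ and $Q\le p\sqrt T$. Since $E^\star\le\Lambda$, we have $\boldsymbol x^\star\in P$, and so $\sum_tg_t(\boldsymbol x^\star)\le2p\sqrt T$. Hence
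$$\frac1T\sum_tE_{\phi^t}(\boldsymbol x^\star)\le\Phi E^\star+\frac{2p\Phi\Lambda}{\sqrt T}\le2\Phi E^\star.$$
The lists of round $t$ contain both $\boldsymbol x^0$ and $\phi^t(\boldsymbol x^\star)$. Their optimum is therefore at most
$$\min\{\Lambda,E(\phi^t(\boldsymbol x^\star))\}\le E_{\phi^t}(\boldsymbol x^\star).\qquad\square$$

### A.4. Proof of Theorem 3.3

Notation introduced in this part is local. Put $g=\lfloor\log(k/s)\rfloor-4\ge3$ and $\kappa=10^{-4}$. Let $N$ be the power of two in $[4s,8s)$.

**The metric.** There is a cubic graph of girth at least $g$ on a vertex set $V$ with $|V|\le2^{g+1}$ [4]. Every cubic graph has a 2-lift whose new adjacency eigenvalues are at most $2\sqrt2$ [21, Theorem 5.3]. Iterating gives a lift on $V\times[N]$ whose eigenvalues are at most $2\sqrt2$ on functions summing to zero on every fiber $\{v\}\times[N]$. A base edge $vv'$ lifts to the edges joining $(v,b)$ to $(v',\tau_{vv'}b)$, for a permutation $\tau_{vv'}$.

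Suppose a set $S$ occupies at most half of each fiber. The projection of its indicator onto the functions just described has squared norm at least $|S|/2$. So $S$ has at least $(3-2\sqrt2)|S|/2\ge|S|/12$ boundary edges. Integrating over level sets gives
$$\sum_{\text{lift edges }aa'}|\tilde p(a)-\tilde p(a')|\ge\|\tilde p\|_1/12\tag{8}$$
for every $\tilde p\ge0$ supported on at most half of each fiber.

Use the vertices of the lift as labels, with graph distance truncated at $g$. By the girth condition, distinct labels in one fiber are at distance $g$. Hence $d((v,b),(v',b'))\ge g-1$ whenever $vv'$ is a base edge and $b'\ne\tau_{vv'}b$.

Since $|V|N<k$, at least one label remains. Call it $*$. Place each remaining label at a distance $\Gamma\ge g$ from all other labels.

**The energy.** A unique game is a bipartite graph with a permutation $\sigma_{uw}$ of $[R]$ on each edge $uw$. A labeling $\alpha$ satisfies that edge if $\alpha(w)=\sigma_{uw}(\alpha(u))$. The UGC states that for every $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$.

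Create a variable $(o,v,\xi)$ for each game vertex $o$, each $v\in V$ and each $\xi\in[N]^R$. Its unary cost is 0 on the fiber of $v$, $(g-1)/(40n)$ at $*$, and $g$ elsewhere.

Below, the game edge $uw$, the vertex $v$, its neighbor $v'$ and the string $\xi$ are uniformly random. The permutation $\tau_{vv'}$ acts on each entry of $\xi$, and $(\sigma\xi)_{\sigma(i)}=\xi_i$. Distribute pairwise weights as follows:

1. Total weight 1 on the pairs $(u,v,\xi)$, $(u,v',\tau_{vv'}\xi)$.
2. Total weight $R/g$ on the pairs $(u,v,\xi)$, $(u,v,\xi')$, where $\xi'$ resamples one random coordinate.
3. Total weight $1/\kappa$ on the pairs $(u,v,\xi)$, $(w,v,\sigma_{uw}\xi)$.
4. Total weight $1/g$, spread evenly along a path through all variables.

Choose $\Gamma$ so that its product with any positive weight is at least $g$. Let $\boldsymbol x$ be the constant assignment $*$, so that $E(\boldsymbol x)=(g-1)/40$.

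Suppose $\alpha$ satisfies a $1-\varepsilon$ fraction of the edges, where $\varepsilon\le\kappa/g$. Assigning $(v,\xi_{\alpha(o)})$ to $(o,v,\xi)$ costs at most 1 in each of the four terms. Thus $E^\star\le4$, and $E(\boldsymbol x)>c\log(k/s)E^\star$ for $c=1/1200$.

**A test on moves.** The total influence of $f:[N]^R\to[N]$ is the sum, over coordinates, of the probability that resampling that coordinate changes $f$. We use Friedgut's theorem [8] in its product-space form [22, Chapter 10], applied to the indicators of the values of $f$. It gives $J=J(N,g)\ge1$, independent of $R$, with the following property. Every $f$ of total influence at most $g/\kappa$ agrees, outside a $\kappa$ fraction of inputs, with a function of at most $J$ coordinates.

Given a move $\gamma$ of width at most $s$, let $\chi_{w,v,b}(\xi)$ indicate that $(v,b)\in A_{(w,v,\xi)}$. Write $\chi=\sum_S\chi^{=S}$ for the orthogonal (Efron–Stein) decomposition, and put $\zeta=\kappa/(N2^{J+1})$. Let $C(w)$ be the union of all sets $S$ with $|S|\le J$ and $\|\chi_{w,v,b}^{=S}\|_2\ge\zeta$ for some $v,b$. By Parseval's identity, $|C(w)|\le kJ/\zeta^2$. Define
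$$\operatorname{score}(\gamma)=\mathbb E_u\max_{i\in[R]}\Pr_{w\mid u}[\sigma_{uw}(i)\in C(w)].$$
This is computable in polynomial time from the lists alone. Say that $\gamma$ *passes* if its score is at least $\kappa/(|V|J)$.

Give each $u$ its maximizing index, and give each $w$ a random element of $C(w)$ when that set is nonempty. This shows that the game has value at least $\operatorname{score}(\gamma)\,\zeta^2/(kJ)$. We can therefore fix $\varepsilon$, depending only on $k$ and $s$, so that no move passes when the value is at most $\varepsilon$.

**Every successful move passes.** Suppose $\gamma$ does not pass but reaches $\boldsymbol y\ne\boldsymbol x$ with $E(\boldsymbol y)\le E(\boldsymbol x)<g$. The path prevents $\boldsymbol y$ from mixing $*$ with other labels. Every variable thus takes a label from its own fiber and its own list. Write these labels as $(v,f_{o,v}(\xi))$.

The second term of the energy equals the mean total influence of $f_{u,v}$. With probability at least $1-\kappa$, this influence is at most $g/\kappa$. Hence there are functions $h_{u,v}$, each depending on at most $J$ coordinates, with $\Pr[f_{u,v}(\xi)\ne h_{u,v}(\xi)]\le2\kappa$. The third term gives $\Pr[f_{u,v}(\xi)\ne f_{w,v}(\sigma_{uw}\xi)]\le\kappa$. So the event
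$$\mathcal M=\{(v,h_{u,v}(\xi))\notin A_{(w,v,\sigma_{uw}\xi)}\}$$
has probability at most $3\kappa$.

For each $u$, the functions $h_{u,v}$ together use at most $|V|J$ coordinates. Since $\gamma$ does not pass, $\sigma_{uw}$ sends none of these into $C(w)$, except on at most a $\kappa$ fraction of the edges.

Call $b$ *popular* for $(w,v)$ if $\mathbb E\chi_{w,v,b}\ge1/2$. At most $2s\le N/2$ values are popular. Fix a nonexceptional edge $uw$ and a vertex $v$. The conditional expectation of $\chi_{w,v,b}(\sigma_{uw}\xi)$, given the coordinates used by $h_{u,v}$, is within $2^J\zeta$ of its mean in $L^2$. For unpopular $b$, it follows that
$$\Pr_\xi[h_{u,v}=b\text{ and }\mathcal M]\ge\tfrac12\Pr_\xi[h_{u,v}=b]-2^J\zeta.$$
Sum over $b$ and average over all edges and all $v$. The value $h_{u,v}(\xi)$ is unpopular with probability at most $6\kappa+\kappa+\kappa$. Hence $f_{u,v}(\xi)$ is unpopular with probability at most $10\kappa$.

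For each edge $uw$, put $p(v,b)=\Pr_\xi[f_{u,v}(\xi)=b]$, and let $\tilde p$ be its restriction to popular values. Then $\|p\|_1=|V|$ and $\mathbb E\|p-\tilde p\|_1\le10\kappa|V|$. Since the lift is cubic, (8) gives
$$\mathbb E\sum_{\text{lift edges }aa'}|p(a)-p(a')|\ge\frac{|V|}{12}-40\kappa|V|\ge\frac{|V|}{13}.$$
On a base edge $vv'$, the probability that $f_{u,v'}(\tau_{vv'}\xi)\ne\tau_{vv'}f_{u,v}(\xi)$ is at least half the sum of $|p(a)-p(a')|$ over its lifted edges. Averaged over the $3|V|/2$ base edges, this probability is at least $1/39$. The first term of the energy is therefore at least $(g-1)/39>E(\boldsymbol x)$, a contradiction.

Given an algorithm for the task in the theorem, run it on $(E,\boldsymbol x)$ and accept if one of its moves passes. This accepts games of value at least $1-\varepsilon$ with probability at least $1/2$, and never accepts games of value at most $\varepsilon$. Under the UGC, it follows that $\mathrm{NP}=\mathrm{RP}$. □

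## References

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE PAMI*, 2001.

[2] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[4] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[5] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[6] U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *APPROX*, 2000.

[7] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

[8] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

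[9] S. Gould, F. Amat, and D. Koller. Alphabet SOUP: A framework for approximate energy minimization. In *CVPR*, 2009.

[10] S. Har-Peled and B. Raichel. Net and prune: A linear time algorithm for Euclidean distance problems. *JACM*, 2015.

[11] P. Indyk, R. Kleinberg, S. Mahabadi, and Y. Yuan. Simultaneous nearest neighbor search. arXiv:1604.02188, 2016.

[12] H. Karloff, S. Khot, A. Mehta, and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. *SIAM J. Comput.*, 2009.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 2008.

[15] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[16] M. P. Kumar and P. Dokania. Rounding-based moves for semi-metric labeling. *JMLR*, 2016.

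[17] M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *UAI*, 2009.

[18] J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[19] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[20] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *STOC*, 2008.

[21] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015. arXiv:1304.4132.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[24] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

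[25] A. Shekhovtsov. Maximum persistency in energy minimization. arXiv:1404.3653, 2014.
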